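# SHARP CONVERGENCE CONDITIONS FOR A GENERALISED MONOTONE LINE SEARCH ALGORITHM FOR DEGENERATE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper studies the Sequential Quadratic Programming algorithm of Jian, Quan and Zhang for nonlinear minimax problems. Suppose that the functions are continuously differentiable, the iterates are bounded, and the matrices are bounded and uniformly positive definite. We prove that all accumulation points are stationary whenever the active set tolerances have a divergent sum. No summable sequence of tolerances gives this guarantee. For Powell's BFGS update, we also remove the assumption on the matrices. This second result needs a compact level set, slowly decreasing tolerances, and functions which have locally Lipschitz gradients and are uniformly convex of order $p<4$. Finally, an example shows that order $4$ is not enough.

## 1. INTRODUCTION

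We consider the problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max\{f_j(x):j\in I\},\quad I=\{1,\dots,m\}.$$
Write $g_j=\nabla f_j$. A point $x$ is *stationary* if some $\lambda\ge0$ satisfies
$$\sum_{j}\lambda_jg_j(x)=0,\qquad\sum_j\lambda_j=1,\qquad\lambda_j(F(x)-f_j(x))=0\quad(j\in I).\tag{1.1}$$

The nonmonotone line search of Grippo, Lampariello and Lucidi [7] was applied to (P) by Zhou and Tits [14]. Jian, Quan and Zhang [8] combine it with a quadratic subproblem containing only the functions within $\varepsilon_k$ of the maximum. Their Theorem 3.1 shows, without linear independence, that every accumulation point is stationary. It assumes a compact level set, uniform bounds on the eigenvalues of the matrices $H_k$, and $\inf_k\varepsilon_k>0$.

Some condition on $\varepsilon_k$ is needed, because methods using only the active functions can jam [5]. Zhou and Tits [15] avoid jamming in a different way, by carrying indices from one subproblem to the next. Work based on the Kurdyka–Łojasiewicz property [9, 12] gives convergence of the whole sequence for related methods, but needs further structure and does not concern active set tolerances.

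The bounds on $H_k$ are not verified in [8] for the update used in its experiments, which is Powell's modification [11] of the BFGS formula. For one smooth function, such bounds are unnecessary in the convex case with a Wolfe search [10], and in the strongly convex case with backtracking [3]. BFGS can fail on nonconvex functions [4], and when applied directly to convex polyhedral functions [13]. For strongly convex minimax problems, the recent global convergence theorem of Abbasov [1] still assumes eigenvalue bounds for the dense update.

We keep the algorithm of [8] and prove the following.

1. The condition $\inf_k\varepsilon_k>0$ can be replaced by $\sum_k\varepsilon_k=\infty$, with no new assumption (Theorem 3.1). This contains the theorem of [8]. The condition is exact: for every summable sequence there are three affine functions and admissible matrices for which the conclusion fails (Theorem 5.1).
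2. With Powell's update, no bounds on $H_k$ are needed if the level set is compact and the $f_j$ have locally Lipschitz gradients and are uniformly convex of order $p\in[2,4)$. The tolerances may decrease monotonically to zero, provided $\sum_k\varepsilon_k^{p/2}=\infty$ (Theorem 4.1). The range of $p$ is exact: for $p=4$ the algorithm can fail, whatever the tolerances are (Theorem 5.2).

## 2. ALGORITHM

The following assumption is in force throughout.

**H1** Each $f_j$ is continuously differentiable.

Given $x^k$, a symmetric positive definite $H_k$ and $\varepsilon_k\ge0$, let $J_k=\{j\in I:F(x^k)-f_j(x^k)\le\varepsilon_k\}$. The subproblem is
$$\min_{z,d}\ \gamma_0z+\tfrac12d^TH_kd\quad\text{subject to}\quad f_j(x^k)+g_j(x^k)^Td-F(x^k)\le\gamma_jz,\ \ j\in J_k,\tag{2.1}$$
where $\gamma_0,\gamma_j>0$. It has a unique solution $(z_k,d^k)$, which is a Karush–Kuhn–Tucker point [8, Lemma 2.1]. Let $\lambda^k\ge0$ be a multiplier vector, extended by zero outside $J_k$. Put $\gamma=\min_{j\in I}\gamma_j$ and
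$$v^k=\sum_j\lambda_j^kg_j(x^k),\qquad e_k=\sum_j\lambda_j^k\bigl(F(x^k)-f_j(x^k)\bigr),\qquad G_k=(d^k)^TH_kd^k.$$

**LEMMA 2.1.** (i) *We have $z_k\le0$ and*
$$\sum_j\gamma_j\lambda_j^k=\gamma_0,\qquad H_kd^k=-v^k,\qquad\gamma_0|z_k|=G_k+e_k,\tag{2.2}$$
$$0\le e_k\le\gamma_0\varepsilon_k/\gamma,\qquad\gamma|z_k|\le\max_j\|g_j(x^k)\|\,\|d^k\|.\tag{2.3}$$
(ii) *If $x^k\to x^*$, $v^k\to0$ and $e_k\to0$ along a subsequence, then $x^*$ is stationary. If $d^k=0$, then $x^k$ is stationary.*

PROOF: (i) The first two equations are Karush–Kuhn–Tucker conditions. Summing the complementarity conditions gives $\gamma_0z_k=-e_k-G_k$. The bound on $e_k$ follows from the definition of $J_k$. The last inequality follows from the constraint of an index with $f_j(x^k)=F(x^k)$.

(ii) By (2.2), the sums $\sum_j\lambda_j^k$ lie between two positive constants. Normalising $\lambda^k$ and taking a convergent subsequence gives (1.1). If $d^k=0$, then (i) gives $v^k=0$ and $z_k=e_k=0$, so (1.1) holds at $x^k$. □

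**ALGORITHM A** ([8]). Parameters: an integer $r\ge0$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\xi_1>0$ and $\xi_2\ge0$, with
$$\sigma:=\alpha(\gamma_0\xi_1+\xi_2)/\gamma<1.$$
Data: $x^{-r}=\dots=x^0$ and a symmetric positive definite $H_0$. Set $k=0$.

STEP 1. Choose $\varepsilon_k\ge0$ and solve (2.1). Stop if $d^k=0$.

STEP 2. With $F_k=\max\{F(x^{k-i}):0\le i\le r\}$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$F(x^k+td^k)\le F_k-\alpha t(\xi_1G_k-\xi_2z_k).\tag{2.4}$$

STEP 3. Set $s^k=t_kd^k$ and $x^{k+1}=x^k+s^k$. Choose a symmetric positive definite $H_{k+1}$, increase $k$ and return to Step 1.

The parameter restriction in [8] implies $\sigma<1$.

**LEMMA 2.2.** *Suppose that $t\in(0,1]$ violates (2.4), and that $M$ bounds all $\|g_j\|$ on the segment $[x^k,x^k+td^k]$. Then one of the following holds:*

(a) $f_j(x^k+td^k)-f_j(x^k)-tg_j(x^k)^Td^k>(1-\sigma)\gamma t|z_k|$ *for some $j\in J_k$;*

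(b) $\varepsilon_k<F(x^k)-f_j(x^k)<2Mt\|d^k\|$ *for some $j\notin J_k$.*

*In particular, Step 2 is well defined.*

PROOF: Since $G_k\le\gamma_0|z_k|$ and $F_k\ge F(x^k)$, some $j$ satisfies
$$f_j(x^k+td^k)>F(x^k)-\sigma\gamma t|z_k|.$$
If $j\in J_k$, its constraint and $t\le1$ give
$$f_j(x^k)+tg_j(x^k)^Td^k\le F(x^k)-\gamma t|z_k|,\tag{2.5}$$
and (a) follows. Otherwise $F(x^k)-f_j(x^k)<Mt\|d^k\|+\sigma\gamma t|z_k|$, and (2.3) gives (b). If $d^k\ne0$, then $z_k<0$, so both alternatives fail for small $t$. □

## 3. GLOBAL CONVERGENCE ANALYSIS

The theorem of [8] uses the following assumptions.

**H2** There are $a,b>0$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**H3** The set $\Omega=\{x:F(x)\le F(x^0)\}$ is compact.

**H4** $\inf_k\varepsilon_k=\varepsilon>0$.

Lemma 2.1 covers finite termination, so in the lemmas of this section and the next we take $\{x^k\}$ to be infinite and bounded. By (2.4), $\{F_k\}$ is nonincreasing and $x^k\in\Omega$, so H3 implies boundedness.

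Fix a closed ball $B$ containing all the points $x^k$ and $x^k+s^k/\beta$, and let $M$ bound all $\|g_j\|$ on $B$. The letters $c,C$ denote positive constants, independent of the iteration, which may change from line to line. Put $F_*=\lim F_k$ and $D_k=F_k-F_{k+r+1}$. Then
$$\sum_{i\ge k}D_i\le(r+1)(F_k-F_*).\tag{3.1}$$
Choose $l(k)\in\{k,\dots,k+r\}$ with $F(x^{l(k)+1})=F_{k+r+1}$. By (2.4),
$$\alpha t_{l(k)}\bigl(\xi_1G_{l(k)}+\xi_2|z_{l(k)}|\bigr)\le D_k.\tag{3.2}$$

Part (i) of the next lemma is the backward argument of [7, 8]. Part (ii) is the estimate which replaces H4.

**LEMMA 3.1.** *Suppose that H2 holds. Then*

(i) $s^k\to0$;

(ii) *for each $\eta>0$ there is $C_\eta$ such that $\|s^k\|\le C_\eta D_k$ whenever $\|d^i\|\ge\eta$ for $i=k,\dots,k+r$.*

PROOF: Fix $k$. Let $c_0=\alpha\xi_1a$ and $\rho_i=F_k-F(x^{i+1})$. Then $\rho_{l(k)}=D_k$. For $k\le i\le l(k)$, inequality (2.4), the bound $F_i\le F_k$ and the Lipschitz continuity of $F$ on $B$ give
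$$c_0\|d^i\|\|s^i\|\le\rho_i,\qquad\rho_{i-1}\le\rho_i+M\|s^i\|.$$

(i) Since $\|s^i\|\le\|d^i\|$, we have $\rho_{i-1}\le\rho_i+M\sqrt{\rho_i/c_0}$. Apply this at most $r$ times, starting from $i=l(k)$. As $D_k\to0$, we obtain $c_0\|s^k\|^2\le\rho_k\to0$.

(ii) Now $\|s^i\|\le\rho_i/(c_0\eta)$, so $\rho_{i-1}\le(1+M/(c_0\eta))\rho_i$. Take $C_\eta=(1+M/(c_0\eta))^r/(c_0\eta)$. □

For monotone methods, the idea that a bad accumulation point attracts the whole sequence occurs in the work of Du and Zhang [6] on gradient projection. Lemma 3.1 makes it available for every $r$.

**LEMMA 3.2.** *Suppose that H2 holds, and let the $\varepsilon_k\ge0$ be arbitrary. Let $x^*$ be an accumulation point of $\{x^k\}$ which is not the limit of any subsequence along which $d^k\to0$. Then $\sum_k\|s^k\|<\infty$, $x^k\to x^*$, $\liminf_k\|d^k\|>0$, and*
$$\varepsilon_k<2M\|s^k\|/\beta\quad\text{for all large }k.\tag{3.3}$$

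PROOF: There are $\eta>0$ and $k_0$ such that $\|d^k\|\ge\eta$ whenever $k\ge k_0$ and $\|x^k-x^*\|\le2\eta$. Increase $k_0$ so that
$$\|x^{k_0}-x^*\|\le\eta/2,\qquad C_\eta(r+1)(F_{k_0}-F_*)\le\eta/2,\qquad r\|s^k\|\le\eta\quad(k\ge k_0).$$
Suppose that $\|x^i-x^*\|\le\eta$ for $k_0\le i\le k$. For each such $i$, the points $x^i,\dots,x^{i+r}$ are within $2\eta$ of $x^*$. Lemma 3.1(ii) and (3.1) therefore give
$$\sum_{i=k_0}^k\|s^i\|\le C_\eta\sum_{i\ge k_0}D_i\le\eta/2.$$
Hence $\|x^{k+1}-x^*\|\le\eta$. By induction, the last display holds for every $k\ge k_0$. Thus $\sum\|s^k\|<\infty$, $x^k\to x^*$, and $\|d^k\|\ge\eta$ for $k\ge k_0$.

It follows that $t_k\to0$. So for large $k$ the trial value $t=t_k/\beta$ was rejected, and Lemma 2.2 applies to it. The left side of (a) is $o(t\|d^k\|)$, because $t\|d^k\|\to0$ and the $g_j$ are uniformly continuous on $B$. The right side is at least $ct\|d^k\|$, because $\gamma_0|z_k|\ge G_k\ge a\eta\|d^k\|$. Therefore (b) holds for all large $k$, which gives (3.3). □

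**THEOREM 3.1.** *Suppose that H1 and H2 hold, that the iterates are bounded (for instance, by H3), and that*
$$\sum_k\varepsilon_k=\infty.\tag{3.4}$$
*If Algorithm A stops, its last point is stationary. Otherwise every accumulation point of $\{x^k\}$ is stationary, and is the limit of a subsequence along which $d^k\to0$.*

PROOF: An accumulation point as in Lemma 3.2 would give $\sum\varepsilon_k<\infty$ by (3.3). So every accumulation point is the limit of a subsequence with $d^k\to0$. Along it, $\|v^k\|\le b\|d^k\|\to0$ and $e_k\le\gamma_0|z_k|\to0$ by (2.2) and (2.3). Now apply Lemma 2.1(ii). □

**REMARK 3.1.** The tolerances need not be monotone, and they may vanish at most iterations. Condition (3.4) may also be replaced by either of two adaptive rules.

- Take $\varepsilon_{k+1}\ge\phi(\|d^k\|)$, with $\phi$ positive and nondecreasing on $(0,\infty)$. In Lemma 3.2 this would give $\liminf\varepsilon_k>0$, contrary to (3.3).
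- Take $\varepsilon_{k+1}\ge\|s^k\|^\theta$, with $0<\theta<1$. Then (3.3) would give $\|s^{k+1}\|>\|s^k\|$ for all large $k$, contrary to $s^k\to0$.

**COROLLARY 3.1.** *Suppose that H2 holds, the iterates are bounded, the $g_j$ are locally Lipschitz and $\{\varepsilon_k\}$ is nonincreasing. Then $\pi_N=\min_{k\le N}\|d^k\|$ satisfies*
$$\pi_N\sum_{k=r}^N\min\{\pi_N,\varepsilon_k\}\le C.$$
*In particular, $\varepsilon_k=(k+1)^{-1/2}$ gives $\pi_N=O(N^{-1/2})$.*

PROOF: If $t_k<1$, apply Lemma 2.2 to $t_k/\beta$. Alternative (a) gives $t_k\ge c$, since $|z_k|\ge c\|d^k\|^2$. Alternative (b) gives $\|s^k\|\ge c\varepsilon_k$. So in all cases $\|s^k\|\ge c\min\{\|d^k\|,\varepsilon_k\}$. By (3.2), $D_k\ge c\pi_N\min\{\pi_N,\varepsilon_{k+r}\}$ for $k+r\le N$. Sum these inequalities and use (3.1). □

## 4. GLOBAL CONVERGENCE ANALYSIS FOR POWELL'S UPDATE

We now drop H2 and generate the matrices as in the experiments of [8]. Write $s=s^k$ and $y=\sum_j\lambda_j^k(g_j(x^{k+1})-g_j(x^k))$, and set
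$$H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{\hat y\hat y^T}{s^T\hat y},\qquad\hat y=\theta_ky+(1-\theta_k)H_ks.\tag{4.1}$$
Here $\theta_k=1$ if $s^Ty\ge0.2\,s^TH_ks$, and $\theta_k=0.8\,s^TH_ks/(s^TH_ks-s^Ty)$ otherwise. Thus $s^T\hat y=\max\{s^Ty,\,0.2\,s^TH_ks\}$, and $H_{k+1}$ is positive definite. The assumption on the functions is as follows.

**H5** Each $f_j$ is convex with a locally Lipschitz gradient, and there are $\mu>0$ and $p\ge2$ such that
$$(g_j(x)-g_j(x'))^T(x-x')\ge\mu\|x-x'\|^p\qquad(x,x'\in\Omega,\ j\in I).$$

The case $p=2$ is strong convexity. For $p>2$ the Hessians may be singular, as for $\|x\|^p$.

The next lemma adapts the trace and determinant technique of Powell [10] and of Byrd and Nocedal [3]. Divide the indices into blocks $\{i(r+1),\dots,i(r+1)+r\}$, $i\ge0$.

**LEMMA 4.1.** *Suppose that H3 and H5 hold and that (4.1) is used. There is a constant $C$ such that, for every $N$, at least half of the first $N$ blocks consist entirely of indices $k$ with*
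$$\|v^k\|^2\le CG_k,\qquad\|s^k\|^p\le Ct_k^2G_k.\tag{4.2}$$

PROOF: Let $\varphi=\sum_j\lambda_j^kf_j$. By (2.2) and H5, $s^Ty\ge c\|s\|^p$, so $\theta_k\in[0.8,1]$. Choose $L$, independent of $k$, which bounds both $\|y\|$ and the Lipschitz constant of $\nabla\varphi$ within distance $1$ of $\Omega$. At the point $x^{k+1}-y/L$, compare the tangent lower bound for $\varphi$ at $x^k$ with its quadratic upper bound at $x^{k+1}$. This gives
$$\|y\|^2/(2L)\le\varphi(x^{k+1})-\varphi(x^k)-\nabla\varphi(x^k)^Ts\le s^Ty.$$

Put
$$q_k=\frac{\|H_ks\|^2}{s^TH_ks}=\frac{\|v^k\|^2}{G_k},\qquad b_k=\frac{s^T\hat y}{s^TH_ks}\ge0.2.$$
The function $(u,\tau)\mapsto\|u\|^2/\tau$ is convex for $\tau>0$, so $\|\hat y\|^2/s^T\hat y\le2L\theta_k+(1-\theta_k)q_k$. The trace and determinant formulas for (4.1) now give
$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-0.8\,q_k+2L,\qquad\det H_{k+1}=b_k\det H_k.$$
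Hence $\sum_{k<N}q_k\le CN$ and $\det H_N\le(\operatorname{tr}H_N)^n\le(CN)^n$. Consequently, for some $C_1$,
$$\sum_{k<N}\bigl(q_k+\ln(5b_k)\bigr)\le C_1N\qquad(N\ge1).$$
All terms are nonnegative. So at least half of the first $N$ blocks contribute at most $2C_1(r+1)$ each. On these blocks $q_k$ and $b_k$ are uniformly bounded. Since $c\|s\|^p\le s^Ty\le b_kt_k^2G_k$, we obtain (4.2). □

We call these blocks, and their indices, *good*.

**THEOREM 4.1.** *Suppose that H3 holds, that H5 holds with $2\le p<4$, and that (4.1) is used. Suppose that $\varepsilon_k\ge\omega_k$, where $\{\omega_k\}\subset(0,1]$ is nonincreasing and $\sum_k\omega_k^{p/2}=\infty$.*

(i) *Algorithm A stops at, or converges to, the unique minimiser $\bar x$ of $F$.*

(ii) *If also H4 holds and $\xi_2>0$, then $F(x^k)-F(\bar x)$ tends to zero R-linearly when $p=2$, and is $O\bigl(k^{-p(4-p)/(p^2-4)}\bigr)$ when $2<p<4$.*

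PROOF: By H3 and H5, $F$ has a unique minimiser, and it is the only stationary point. We may suppose that the sequence is infinite. Put $\Delta_k=t_k|z_k|$. By (4.2) and $G_k\le\gamma_0|z_k|$,
$$|z_k|\,\|s^k\|^p\le C\Delta_k^2\qquad(k\text{ good}).\tag{4.3}$$
By Lemma 2.2, applied to $t_k/\beta$ when $t_k<1$, every $k$ falls under one of the cases
$$\text{(A) } t_k=1,\qquad\text{(B) } \Delta_k\le C\|s^k\|^2,\qquad\text{(C) } \varepsilon_k\le C\|s^k\|.$$
Let $k_i$ be the first index of the $i$th good block, and let $l_i=l(k_i)$. Then $l_i$ is good, and Lemma 4.1 gives
$$l_i<k_i+r+1\le2i(r+1).\tag{4.4}$$

(i) Fix $\eta>0$. We claim that, with $c$ depending on $\eta$,
$$t_kG_k\ge c\,\omega_k^{p/2}\qquad\text{if $k$ is good and }|z_k|\ge\eta.\tag{4.5}$$
In case (A), (2.3) gives $\|s^k\|\ge c$. In case (B), (4.3) gives $\eta\|s^k\|^p\le C\|s^k\|^4$, and so $\|s^k\|\ge c$ because $p<4$. Including case (C), we have $\|s^k\|\ge c\min\{1,\varepsilon_k\}$.

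If $G_k\ge\gamma_0\eta/2$, then (4.2) gives
$$t_kG_k=(t_k^2G_k)^{1/2}G_k^{1/2}\ge c\|s^k\|^{p/2}\ge c\,\omega_k^{p/2}.$$
Otherwise $e_k\ge\gamma_0\eta/2$ by (2.2), so $\varepsilon_k\ge\gamma\eta/2$ by (2.3). Then $t_kG_k\ge t_k^2G_k\ge c\|s^k\|^p\ge c$. This proves (4.5).

By (3.1) and (3.2), $\sum_it_{l_i}G_{l_i}<\infty$. By (4.4) and monotonicity, $\sum_i\omega_{l_i}^{p/2}=\infty$. Hence (4.5) forces $\liminf_i|z_{l_i}|=0$.

Take a subsequence on which $z_{l_i}\to0$ and $x^{l_i}$ converges. By (2.2) and (4.2), $e_{l_i}$, $v^{l_i}$ and $s^{l_i}$ tend to zero on it, so the limit is $\bar x$ by Lemma 2.1. Along this subsequence $F_{k_i+r+1}=F(x^{l_i+1})\to F(\bar x)$. Thus $F_*=F(\bar x)$. Since $F(x^k)\le F_k$ and $\Omega$ is compact, $x^k\to\bar x$.

(ii) Put $\delta_k=F(x^k)-F(\bar x)$ and $\nu=p(4-p)/(4p-4)$. Both $\delta_k$ and $\Delta_k$ are bounded, the latter by (2.4) and $\xi_2>0$. We show that
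$$\delta_{k+1}\le C\Delta_k^\nu\qquad(k\text{ good}).\tag{4.6}$$
For $\varphi=\sum_j\lambda_j^kf_j$, integrating H5 along a segment gives
$$\varphi(\bar x)\ge\varphi(x^k)+(v^k)^T(\bar x-x^k)+c\|\bar x-x^k\|^p\ge\varphi(x^k)-C\|v^k\|^{p/(p-1)}.$$
Also $\varphi(x^k)-\varphi(\bar x)\ge\delta_k\sum_j\lambda_j^k-e_k$. Hence $\delta_k\le C(e_k+\|v^k\|^{p/(p-1)})$. By (2.2), (4.2) and the boundedness of $\delta_k$, it follows that $\delta_k\le C|z_k|^{p/(2p-2)}$.

In case (A), $|z_k|=\Delta_k$. By (4.3), $|z_k|\le C\Delta_k^{2-p/2}$ in case (B) and $|z_k|\le C\Delta_k^2$ in case (C). So $|z_k|\le C\Delta_k^{2-p/2}$ in all cases, and $\delta_k\le C\Delta_k^\nu$.

Next, $f_j(x^{k+1})\le F(x^k)+C\|s^k\|^2$ for every $j$. For $j\in J_k$ this follows from (2.5). For $j\notin J_k$ it follows from $M\|s^k\|-\varepsilon\le M^2\|s^k\|^2/(4\varepsilon)$. Finally, $\|s^k\|^2\le C\Delta_k^{2/p}$ by (4.2), and $2/p\ge\nu$ because
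$$8(p-1)-p^2(4-p)=(p-2)(p^2-2p+4)\ge0.$$
This proves (4.6).

Let $E_i=F_{k_i+r+1}-F(\bar x)=\delta_{l_i+1}$, which is positive by (2.4). By (3.2) and (4.6),
$$E_{i-1}-E_i\ge D_{k_i}\ge cE_i^{1/\nu}.$$
If $p=2$, then $\nu=1$ and $E_i$ decreases geometrically. Otherwise let $\kappa=1/\nu-1=(p^2-4)/(p(4-p))$. If $E_i\ge E_{i-1}/2$, the mean value theorem gives $E_i^{-\kappa}-E_{i-1}^{-\kappa}\ge c$. If not, this difference is at least $(2^\kappa-1)E_1^{-\kappa}$. Hence $E_i=O(i^{-1/\kappa})$. Both rates now follow from (4.4) and the monotonicity of $F_k$. □

**REMARK 4.1.** We do not claim that the exponent $p/2$ or the rates in (ii) are optimal. The next section shows that condition (3.4) and the restriction $p<4$ are.

## 5. COUNTEREXAMPLES

In this section $n=2$, $m=3$ and $\gamma_1=\gamma_2=\gamma_3=\gamma$. Equal weights are also used in the experiments of [8]. All other parameters are arbitrary. Put $\bar\lambda=\gamma_0/\gamma$.

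Both constructions use the following observation. Suppose that $f_j(x^k)=F(x^k)$, $H_kd=-\bar\lambda g_j(x^k)$ and $\gamma z=g_j(x^k)^Td$. Suppose also that the other constraints of (2.1) hold strictly at $(z,d)$. Then $(z,d)$ solves (2.1), its only nonzero multiplier is $\lambda_j^k=\bar\lambda$, and (2.4) becomes
$$F(x^k+td)\le F_k+\sigma t\,g_j(x^k)^Td.\tag{5.1}$$

**THEOREM 5.1.** *Let $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$. There are affine functions $f_1,f_2,f_3$, a point $x^0$ and matrices $H_k$, satisfying H2 and H3, for which Algorithm A converges to a nonstationary point.*

PROOF: Put $b_k=0$ for $k<0$, and
$$b_k=\frac{\sigma}{1-\sigma}\Bigl(2^{-k}+\sum_{i=0}^k2^{i-k}\varepsilon_{i+1}\Bigr)\qquad(k\ge0).$$
Then $\sum b_k<\infty$ and $b_{k-1}\le2b_k$. Define
$$\Phi_k=\sum_{i\ge k}b_i,\qquad\Gamma_k=\frac1\sigma\sum_{i=k-r}^kb_i,\qquad u_0=\varepsilon_0+1,\qquad u_{k+1}=\frac{\Gamma_k-b_k}2.$$
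We have $2u_k>\varepsilon_k$ for all $k\ge0$, since $2u_{k+1}\ge(1/\sigma-1)b_k$. Let
$$x^k=\bigl((-1)^ku_k,\ \Phi_k-u_k\bigr)^T,\qquad f_1=x_2+x_1,\quad f_2=x_2-x_1,\quad f_3=-x_2-K,$$
where $K>0$ is so large that $f_3(x^k)<-\varepsilon_k$ for all $k$. Then H3 holds and $F(x^k)=\Phi_k$. The set $J_k$ has one element, whose gradient is $h^k=((-1)^k,1)^T$.

The steps $s^k=x^{k+1}-x^k$ satisfy $(h^k)^Ts^k=-b_k-2u_{k+1}=-\Gamma_k$. They also satisfy $\|s^k\|\le C\Gamma_k$, because $\Gamma_{k-1}\le2\Gamma_k$. Put $\Gamma=\max_k\Gamma_k$, let $t_k$ be the largest power of $\beta$ not exceeding $\Gamma_k/\Gamma$, and put $d^k=s^k/t_k$. Then $\{d^k\}$ is bounded and $(h^k)^Td^k\le-\Gamma$. With $E$ the identity matrix, set
$$H_k=E-\frac{d^k(d^k)^T}{\|d^k\|^2}+\bar\lambda\,\frac{h^k(h^k)^T}{|(h^k)^Td^k|}.$$
This matrix is positive definite and continuous in $(h^k,d^k)$ on a compact set containing all these pairs. Hence H2 holds. Also $H_kd^k=-\bar\lambda h^k$, so Step 1 produces $d^k$.

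Since $F_k=\Phi_{k-r}=\Phi_{k+1}+\sigma\Gamma_k$, the convex function
$$t\mapsto F(x^k+td^k)-F_k-\sigma t(h^k)^Td^k$$
vanishes at $t_k$. It is negative for small $t>0$, and hence positive for $t>t_k$. By (5.1), Step 2 selects $t_k$.

Thus Algorithm A generates $\{x^k\}$, which tends to $0$. The active gradients at $0$ are $(\pm1,1)^T$, so $0$ is not stationary. □

The second construction uses an extension theorem of Azagra, Le Gruyer and Mudarra [2, Theorem 2.4]. Suppose that values $\phi(x)$ and vectors $u(x)$ are given on a subset of $\mathbb R^n$, and that for some $c>0$ and all $x,x'$ in the subset,
$$\phi(x')-\phi(x)-u(x)^T(x'-x)\ge c\|u(x')-u(x)\|^2.\tag{5.2}$$
Then they are the values and gradients of a convex function on $\mathbb R^n$ with a Lipschitz gradient.

**THEOREM 5.2.** *There are $f_1,f_2,f_3$ and $x^0$, satisfying H3 and H5 with $p=4$, for which Algorithm A with (4.1) and $H_0=E$ converges to a nonstationary point, for every choice of the $\varepsilon_k\ge0$.*

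PROOF: The algorithm with (4.1) is invariant under invertible linear changes of variables. These preserve H3 and, with a different $\mu$, H5. It therefore suffices to give an example with some positive definite $H_0$.

Let $a_k=2^{-k}$ and $\vartheta=\min\{\frac14,1-\beta,1-\sigma\}$. For $k\ge-1$, let $t_k$ be the largest power of $\beta$ not exceeding $\vartheta a_k^2$. Then $t_k$ is nonincreasing and $\beta\vartheta a_k^2\le t_k\le1$. Put
$$d^k=\begin{pmatrix}-1/a_k\\1\end{pmatrix},\quad h^k=\begin{pmatrix}2a_k\\1\end{pmatrix},\quad w^k=\begin{pmatrix}a_k/4\\1/2\end{pmatrix},\quad A_k=\begin{pmatrix}5a_k^2&3a_k\\3a_k&2\end{pmatrix}.$$
The $A_k$ are positive definite, and direct calculation gives
$$A_kd^k=-h^k,\qquad A_{k+1}=A_k-h^k(h^k)^T+4w^k(w^k)^T,\tag{5.3}$$
$$(h^q)^Td^i=1-2^{i-q+1},\qquad(w^q)^Td^i=(2-2^{i-q})/4.\tag{5.4}$$
For $k\ge0$ define
$$x^k=-\sum_{i\ge k}t_id^i,\qquad\Phi_k=\sum_{i\ge k}(t_i-t_i^2/8).$$
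The points $x^k$ are distinct, and $\|x^k\|\le a_k$.

*Construction of $f_1$ and $f_2$.* Fix $j\in\{1,2\}$. For $k\ge0$, let $q$ be the element of $\{k-1,k\}$ with the parity of $j$. At $x^k$ we prescribe the value $\Phi_k$ and the gradient
$$u^k=h^q+(k-q)t_qw^q.$$
By (5.4), for $i\ge0$ the numbers $T_i=\Phi_{i+1}-\Phi_i-t_i(u^k)^Td^i$ equal
$$T_i=t_i\Bigl[2(2^{i-q}-1)+\frac{t_i}8+\frac{(k-q)t_q}4(2^{i-q}-2)\Bigr].$$
Hence $T_i\ge2t_i$ for $i>q$, and $T_i\le-t_i/2$ for $i<q$. For $i=q$ we get $t_q^2/8$ if $q=k$, and $-t_q^2/8$ if $q=k-1$. Therefore, for $l\ne k$ and $i_0=\min\{k,l\}$,
$$R_{kl}:=\Phi_l-\Phi_k-(u^k)^T(x^l-x^k)=\sum_{i_0\le i<\max\{k,l\}}|T_i|.$$

If $\{k,l\}=\{q,q+1\}$, then $R_{kl}=t_{i_0}^2/8$ and $\|u^k-u^l\|\le t_{i_0}$. Otherwise the sum has a term with $i\ne q$ and $i\le i_0+1$. Then $R_{kl}\ge t_{i_0+1}/2\ge ca_{i_0}^2$, while $\|u^k-u^l\|\le Ca_{i_0}$. In both cases
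$$R_{kl}\ge c\bigl(\|u^k-u^l\|^2+a_{i_0}^4\bigr).$$

Subtract from the data the values and gradients of $\mu\|x\|^4$. This changes $R_{kl}$ by at most $C\mu a_{i_0}^4$, and $u^k-u^l$ by at most $C\mu a_{i_0}^3$. So the new data satisfy (5.2) for small $\mu>0$. Let $\phi_j$ be their convex extension, and put $f_j=\phi_j+\mu\|x\|^4$.

This function has the prescribed values and gradients, and it is coercive. It satisfies H5 with $p=4$, because
$$4\bigl(\|x\|^2x-\|x'\|^2x'\bigr)^T(x-x')\ge2\bigl(\|x\|^2+\|x'\|^2\bigr)\|x-x'\|^2\ge\|x-x'\|^4.$$

*Construction of $f_3$.* Put
$$f_3=K(f_1+f_2+2x_2),\qquad K=4^{r+1}/(1-\beta).$$
Then H3 and H5 hold for the three functions. Moreover,
$$f_3(x^k)=-\frac K4\sum_{i\ge k}t_i^2<0<\Phi_k=F(x^k).$$

*The iterates.* Suppose that the algorithm has generated $x^0,\dots,x^k$ and that $H_k=\bar\lambda A_k$. Let $j\in\{1,2\}$ have the parity of $k$, and let $j'=3-j$. By (5.4), the derivatives of $f_j,f_{j'},f_3$ at $x^k$ along $d^k$ are $-1$, $-3$ and $-2K$. By (5.3), the observation preceding (5.1) applies, whatever $\varepsilon_k$ is. So Step 1 produces $d^k$.

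The step $t_k$ satisfies (5.1), since $\Phi_{k+1}=\Phi_k-t_k(1-t_k/8)$ and $t_k\le1-\sigma$.

At $x^{k+1}$, the same three derivatives along $d^k$ are $-1+t_k/4$, $0$ and $K(1+t_k/4)$. Also $\sum_{i>k}t_i^2\le\vartheta t_k\le(1-\beta)t_k$. By convexity, every $t\ge t_k/\beta$ satisfies
$$f_3(x^k+td^k)\ge K(t-t_k)-\frac K4(1-\beta)t_k\ge\frac{K(1-\beta)t_k}{2\beta}\ge2\cdot4^r\vartheta a_k^2.$$
On the other hand, $F_k=\Phi_{\max\{k-r,0\}}\le\frac43\,4^r\vartheta a_k^2$. Hence all larger trial steps are rejected, and the next iterate is $x^{k+1}$.

In (4.1) we have $s=t_kd^k$ and $y=\bar\lambda t_kw^k$, so $s^Ty=\frac14s^TH_ks$ and $\theta_k=1$. By (5.3), $H_{k+1}=\bar\lambda A_{k+1}$. By induction, the algorithm started with $H_0=\bar\lambda A_0$ generates $\{x^k\}$, which tends to $0$.

By continuity, $g_1(0)=g_2(0)=(0,1)^T$ and $g_3(0)=(0,4K)^T$. So $0$ is not stationary. □

**REMARK 5.1.** Since $\Omega$ is bounded, this example satisfies H5 for every $p\ge4$. Thus Theorem 4.1(i) holds precisely for the orders $2\le p<4$.
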